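# Error Probability and Higher-Order Terms of the Capacity per Unit-Energy of Gaussian Random Many-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Gaussian multiple-access channel with $\ell_n$ independently active users, of which $k_n$ are active on average. We assume that $k_n\to\infty$ and that the activity probability stays away from one. For bounded total power, we show that the largest probability of decoding all users correctly is a Poisson factor times a no-outage probability, up to a vanishing term and a small shift of the payload in the second factor. From this we derive expansions of the largest rate per unit-energy at blocklength $n$ and fixed error probability. If $k_n\log\ell_n$ is sublinear in $n$, we find the exact asymptotic gap to the single-user capacity per unit-energy. For $\ell_n$ polynomial in $k_n$, the relative gap is asymptotic to $(4k_n\ln k_n/n)^{1/3}$. If $k_n\log\ell_n$ is linear in $n$ and $\ell_n$ is polynomial in $k_n$, we determine the rate up to $o(1/\log n)$, including its dependence on the error probability.

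## I. Introduction

In the many-access channel (MnAC) of Chen *et al.* [1], the number of users $\ell_n$ grows with the blocklength $n$, and every user is active with probability $\alpha_n$. Their paper determines the largest payload under a power constraint. Polyanskiy [2] and Zadik *et al.* [3] bounded the energy-per-bit for fixed payloads under a per-user error criterion.

Ravi and Koch [4] studied the capacity per unit-energy $\dot C$ when all users must be decoded correctly. With $k_n=\alpha_n\ell_n$, their main theorem states that $\dot C=(\log e)/N_0$ if $k_n\log\ell_n=o(n)$, and that $\dot C=0$ if $k_n\log\ell_n=\omega(n)$. In [5] they added that $\dot C$ lies strictly between these values if $k_n\log\ell_n=\Theta(n)$. These results concern first-order limits. They do not give the error probability near the threshold or the speed at which the limits are approached.

Here we answer both questions, assuming that $k_n\to\infty$ and $\limsup\alpha_n<1$. Theorem 1 characterizes the smallest error probability over all codes of bounded total power. When the energy is of order $\log k_n$ and the payload diverges, it yields the largest number of messages within a factor $1+o(1)$. Theorem 2 gives the resulting expansions of the rate per unit-energy. In the linear regime, the corrections can be as large as $\log\log n/\log n$, so the limit alone is a coarse description.

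Several ingredients have precedents. Our Poisson parameter is the Hamming risk found by Butucea *et al.* [6] for the Gaussian sequence model, which has no interference. Hu and Lu [7] proved a Poisson law for a particular MIMO detector with a Gaussian channel matrix. Our achievability proof combines the union bound over subsets of users [8], [2] with Shannon's cone argument [9] and restricted isometry [10]. One of our converse bounds extends the single-user hypothesis-testing argument (see [11]) to a product over users. It works with integrals of maxima of Gaussian densities, which were studied by Mourtada [12]. The other belongs to the line of wringing converses [13], [14] and, like that of Tan [15], passes to a rectangular subcode.

Section II sets up the model. Section III states and proves the results, and the appendices prove the lemmas.

## II. Problem Formulation and Preliminaries

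### A. Model and Definitions

We use the model and the symmetric codes of [4], and usually drop the index $n$. The messages $W_1,\dots,W_\ell$ are independent, with $p_W(0)=1-\alpha$ and $p_W(w)=\alpha/M$ for $w=1,\dots,M$. Message $0$ stands for inactivity. The number $K$ of active users is binomial with mean $k=\alpha\ell$. The receiver observes
$$\mathbf Y=\sum_{i=1}^{\ell}\mathbf x_i(W_i)+\mathbf Z\in\mathbb R^n,$$
where $\mathbf Z\sim\mathcal N(0,\frac{N_0}2\mathsf I)$ is independent of the messages.

**Definition 1.** An $(n,M,E,\epsilon)$ code has codewords with $\mathbf x_i(0)=0$ and $\|\mathbf x_i(w)\|^2\le E$, and a decoder $\hat{\mathbf W}(\mathbf Y)$ with $\Pr\{\hat{\mathbf W}\ne\mathbf W\}\le\epsilon$. We write $P_e^*=P_e^*(n,M,E)$ for the infimum of the values $\epsilon$ for which such a code exists.

**Definition 2.** For $0<\epsilon<1$, let $\dot C(n,\epsilon)$ be the supremum of $(\log M)/E$ over all $(n,M,E,\epsilon)$ codes with $M\ge2$ and $E>0$. Its normalized value is
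$$R_n(\epsilon)=\frac{N_0}{\log e}\,\dot C(n,\epsilon).$$

The capacity per unit-energy of [4] is $\dot C=\inf_\epsilon\liminf_n\dot C(n,\epsilon)$.

### B. Notation

The symbols $O,o,\Theta,\omega$ refer to $n\to\infty$. We write $\phi$ and $Q$ for the standard Gaussian density and tail, $\phi_n$ for the standard Gaussian density on $\mathbb R^n$, and $H_2$ for the binary entropy in nats. Put
$$a=\sqrt{2E/N_0},\qquad P=\frac{ka^2}{n},\qquad L=\ln k,\qquad \Delta=\frac a{\sqrt L}.$$
In the proofs we scale the noise to unit variance, so that codewords have norm at most $a$. Further let
$$\theta=\ln\frac{(1-\alpha)M}{\alpha},\qquad \chi=\frac1\alpha\ln\frac1{1-\alpha},\qquad u=\frac a2-\frac\theta a,\qquad \tau=\frac a2+\frac\theta a .$$

Three quantities govern the error probability. The first is
$$\lambda=\min_{t\in\mathbb R}\{kQ(a-t)+(\ell-k)MQ(t)\}=kQ(u)+(\ell-k)MQ(\tau).\tag{1}$$
It is the expected number of missed codewords plus false alarms among inactive users, for the best threshold test without interference. The other two are
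$$b=\ln M+\frac{H_2(\alpha)}\alpha=\theta+\chi,\qquad c(j)=\frac{a^2}2\,\kappa\Big(\frac{ja^2}n\Big),$$
where $\kappa(t)=\ln(1+t)/t$ and $\kappa(0)=1$. Here $b$ is the information per active user, including its identity. The decreasing function $c(j)$ is each user's share of the sum capacity when $j$ users are active.

## III. Error Probability and Capacity per Unit-Energy

Subsection III-A contains the results, and Subsections III-B and III-C contain their proofs. Throughout, we assume that
$$k_n\to\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\alpha_n<1.\tag{2}$$
In particular, $\chi$ is bounded. The theorem of [4] also covers bounded $k_n$ and $\alpha_n\to1$. We do not refine it in those two cases.

### A. Main Results

**Theorem 1.** Assume (2), and let $M_n\ge2$ and $E_n>0$ be any sequences with $P=O(1)$. Then, for every fixed $\delta>0$,
$$e^{-\lambda}\Pr\{c(K)\ge b+\delta\Delta\}-o(1)\;\le\;1-P_e^*\;\le\;e^{-\lambda}\Pr\{c(K)\ge b-\delta\Delta\}+o(1).\tag{3}$$
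The upper bound does not need the assumption $P=O(1)$.

*Proof:* See Subsection III-B. ∎

Thus interference matters only through the outage event, in which the active users exceed the sum capacity. Away from that event, the best code is asymptotically as reliable as interference-free threshold detection, even when $n$ is much smaller than $\ell M$. The assumption $P=O(1)$ costs nothing in what follows, because the rate per unit-energy vanishes when $P\to\infty$.

For the remaining results, fix $0<\epsilon<1$ and put $\lambda_\epsilon=-\ln(1-\epsilon)$.

**Corollary 1.** Assume (2), and let $x=E/N_0$ satisfy $3L\le x=O(L)$ and $kx=O(n)$. Define
$$A=x-2\sqrt{xL}-\ln\frac{1-\alpha}\alpha+\sqrt{\frac xL}\,\ln\Big[\lambda_\epsilon\sqrt{4\pi L}\Big(1-\sqrt{L/x}\Big)\Big],$$
$$B=\frac n{2k}\ln\Big(1+\frac{2kx}n\Big)-\frac{H_2(\alpha)}\alpha .$$
If $\min\{A,B\}\to\infty$, then the largest $M$ for which an $(n,M,E,\epsilon)$ code exists is $(1+o(1))\,e^{\min\{A,B\}}$.

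*Proof:* See Subsection III-C. ∎

The term $B$ has the form of the message-length capacity of [1]. To optimize over the energy, let
$$\mu=\frac{2k\ln k}n,\qquad \nu=\frac{2\ell H_2(\alpha)}n,$$
so that $\mu+\nu=\Theta(k\ln\ell/n)$, and define
$$f(P)=\frac{\ln(1+P)-\nu}P,\qquad \Lambda(P)=\ln\Big[\lambda_\epsilon\sqrt{4\pi L}\Big(1-\sqrt{\mu/P}\Big)\Big].$$
Let $P_1$ and $P_2$ be the unique positive solutions of
$$P_1-\ln(1+P_1)=2\sqrt{\mu P_1},\qquad \ln(1+P_2)-\frac{P_2}{1+P_2}=\nu .$$

**Theorem 2.** Assume (2) and fix $0<\epsilon<1$.

1) If $k\log\ell=o(n)$, then, with $P_0=\max\{(16\mu)^{1/3},\sqrt{2\nu}\}$,
$$1-R_n(\epsilon)=(1+o(1))\Big(\frac{P_0}2+\frac\nu{P_0}\Big).$$

2) If $k\log\ell=\Theta(n)$ and $\log k=\Theta(\log\ell)$, then
$$R_n(\epsilon)=f\big(\max\{P_1',P_2\}\big)+o\Big(\frac1{\ln n}\Big),$$
where
$$P_1'=P_1-\frac1L\cdot\frac{\sqrt{\mu P_1}\,\Lambda(P_1)+\mu\chi}{P_1/(1+P_1)-\sqrt{\mu/P_1}}.$$

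3) If $k\log\ell=\Theta(n)$ and $\log k=o(\log\ell)$, then
$$R_n(\epsilon)=\frac1{1+P_2}-\frac\nu{P_2}\,\frac{Q^{-1}(\epsilon)}{\sqrt k}+o\Big(\frac1{\sqrt k}+\frac1{\sqrt{\ln k\,\ln\ell}}\Big).$$

4) If $k\log\ell=\omega(n)$, then $R_n(\epsilon)\to0$.

*Proof:* See Subsection III-C. ∎

Every sequence satisfying (2) has a subsequence covered by one of the four parts. Under (2), the leading terms recover the theorems of [4] and [5] quoted above, and in the linear regime the leading term is $f(\max\{P_1,P_2\})$.

In Part 1), if $\ell$ is polynomial in $k$, then $\nu=O(\mu)$ and the gap is asymptotic to $(4k\ln k/n)^{1/3}$. In Part 2), if $\liminf(P_1-P_2)>0$, then $R_n(\epsilon)$ exceeds its leading term by $\Theta(\ln\ln n/\ln n)$, and $\epsilon$ enters at order $1/\ln n$. If $\limsup(P_1-P_2)<0$, both corrections are absent.

### B. Proof of Theorem 1

Passing to subsequences, we may assume that $\lambda$ either diverges or is bounded. If it diverges, the lower bound in (3) is trivial and the upper bound follows from Lemma 3 below. So let $\lambda=O(1)$. Then (1) and (2) give
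$$u\ge(1-o(1))\sqrt{2L},\qquad \tau\ge(1-o(1))\sqrt{2\ln(\ell M)}.\tag{4}$$
Since $a=u+\tau$, for large $n$ we have
$$\sqrt L\le u,\tau\le a,\qquad \Delta\ge2,\qquad \ln(\ell M)\le a^2,\qquad |\theta|\le a^2/2 .$$

**Achievability.** Note that $P=O(1)$ means $a/\sqrt n=O(1/\sqrt k)$. To each index $v=(i,w)$ with $w\ge1$ we assign the codeword $a\mathbf U_v$, where the $\mathbf U_v$ are independent and uniform on the unit sphere. For a set $S$ of indices, let $\mathbf X_S=a\sum_{v\in S}\mathbf U_v$, and let $\Gamma_S$ be the Gram matrix of $(\mathbf U_v)_{v\in S}$ minus the identity. Put
$$G_v=\langle\mathbf Z,\mathbf U_v\rangle,\qquad N=\|\mathbf Z\|^2,\qquad \eta=L^{-1/4}.$$
We need three standard facts.

**Lemma 1.**

1) If $\mathbf X$ is rotation invariant in $\mathbb R^n$, $\mathbf v\ne0$ and $\rho\ge0$, then $\Pr\{\|\mathbf v-\mathbf X\|\le\rho\}\le(\rho/\|\mathbf v\|)^{n-1}$.

2) If $|S|=s$, $t\ge0$ and $\sqrt s+t\le\sqrt n/2$, then $\|\Gamma_S\|\le16(\sqrt s+t)/\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

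3) Given $\mathbf Z$ with $|N-n|\le L\sqrt n$, the $G_v$ are i.i.d. and symmetric, and $\Pr\{G_v>t\mid\mathbf Z\}=(1+o(1))Q(t)$ uniformly in $0\le t\le L^2$.

*Proof:* See Appendix A. ∎

Identify a message vector with the set of indices that it transmits. Among the message vectors $\mathcal B$ with $\big||\mathcal B|-k\big|\le k^{2/3}$, the decoder minimizes
$$\tfrac12\|\mathbf Y-\mathbf X_{\mathcal B}\|^2+\vartheta|\mathcal B|,\qquad \vartheta=\begin{cases}\theta,&a\le L^2,\\ \theta+\eta\Delta,&a>L^2.\end{cases}\tag{5}$$
Fix a transmitted set $\mathcal A$ whose size $K$ satisfies
$$|K-k|\le k^{2/3},\qquad c(K)\ge b+\delta\Delta .\tag{6}$$
We show that $\mathcal A$ is decoded with ensemble-average probability at least $e^{-\lambda}-o(1)$, uniformly in $\mathcal A$. The first condition in (6) holds with probability $1-o(1)$, so this proves the lower bound in (3).

Describe a competitor $\mathcal B\ne\mathcal A$ by $S=\mathcal A\setminus\mathcal B$ and $T=\mathcal B\setminus\mathcal A$, of sizes $s$ and $r$. Then $|r-s|\le2k^{2/3}$. We say that it *wins* if its cost (5) is at most that of $\mathcal A$, that is, if
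$$\|\mathbf Z+\mathbf X_S-\mathbf X_T\|^2\le N-2(r-s)\vartheta .$$
Define
$$J(S)=\frac{n-1}2\ln\frac{\|\mathbf Z+\mathbf X_S\|^2}N,\qquad \vartheta'=\frac{n-1}N\,\vartheta .$$
Part 1) of Lemma 1 and the inequality $1+t\le e^t$ give
$$\Pr\{\mathcal B\text{ wins}\mid\mathbf Z,(\mathbf U_v)_{v\in\mathcal A}\}\le e^{-J(S)-(r-s)\vartheta'}.\tag{7}$$
Call $S$ *large* if $s\ge L^{-10}K$, and *small* otherwise. Write $y=1-s/K$ and $u'=\min\{u,2\sqrt L\}$.

**Lemma 2.** There is a constant $\gamma>0$ such that, with probability $1-o(1)$, we have $|N-n|\le L\sqrt n$ and the following hold.

1) Every large $S\subseteq\mathcal A$ satisfies $J(S)/s\ge b+\delta\Delta/2+\gamma y\,a\sqrt L$.

2) If $a>L^2$ and
$$\min_{v\in\mathcal A}G_v\ge-u'+4\eta/\sqrt L,\tag{8}$$
then every nonempty small $S\subseteq\mathcal A$ satisfies $J(S)/s\ge\theta+3\eta\Delta$.

*Proof:* See Appendix B. ∎

We apply (7) on the event of Lemma 2. For large sets,
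$$\frac1s\ln\binom Ks\le\frac{H_2(y)}{1-y}=O(y\ln L)+o(1).\tag{9}$$
For $y\ge1/2$, this holds because the ratio is at most $\ln(eK/s)$. For $y<1/2$, it follows from $H_2(y)\le y\ln(e/y)\le(y+1/L)\ln(eL)$.

*Case 1: $a>L^2$.* Here $\eta\Delta\ge L^{5/4}$ and $\vartheta'=\theta+(1+o(1))\eta\Delta$. Since $\ell Me^{-\theta}=k/(1-\alpha)$,
$$\sum_{r\ge0}\binom{\ell M}re^{-r\vartheta'}\le\exp\big(\ell Me^{-\vartheta'}\big)=1+o(1).$$
By (7), a competitor with $S=\emptyset$, and hence $r\ge1$, wins with total probability $o(1)$. For each nonempty $S$, the total probability is at most $2e^{-J(S)+s\vartheta'}$.

Since $\vartheta'\le b+o(\Delta)$, Lemma 2 and (9) bound the contribution of all large sets by $2\sum_{s\ge L^{-10}K}e^{-s\delta\Delta/4}=o(1)$. On the event (8), the small sets contribute at most $2\sum_{s\ge1}K^se^{-s\eta\Delta}=o(1)$. By Part 3) of Lemma 1, the probability of (8) is
$$\exp\big(-(1+o(1))kQ(u')\big)+o(1)\ge e^{-\lambda}-o(1),$$
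because $kQ(u')\le\lambda+1/k$. This settles Case 1.

*Case 2: $a\le L^2$.* We first exclude large $S$. The function $h(t)=H_2(t)/t$ has derivative $t^{-2}\ln(1-t)$. By (2), $h(r/\ell)\le h(\alpha)+O\big((\ln(k/r))_+\big)$. Also $|r-s|\,a^2=o(s)$. Hence the number of sets $T$ of size $r$ is at most
$$\binom\ell rM^r\le e^{r(\ln M+h(r/\ell))}\le\exp\big(s[b+O(y\ln L)+o(1)]\big),$$
and $(r-s)\vartheta'=o(s)$. By (7), (9) and Lemma 2, some competitor with large $S$ wins with probability at most $2k\sum_{s\ge L^{-10}K}e^{-s\delta\Delta/4}=o(1)$.

For small $S$, we have $s+r\le m:=\lceil3kL^{-10}\rceil$. Apply Part 2) of Lemma 1 with $t^2=4m\ln(\ell M)$ to all sets of $m$ indices. With probability $1-o(1)$, all of them satisfy $\|\Gamma\|=O(a\sqrt{m/n})=O(L^{-5})$, and so $a^2\|\Gamma\|=O(1/L)$. The cost of $\mathcal B$ minus the cost of $\mathcal A$ is then
$$\sum_{v\in S}a(u+G_v)+\sum_{v\in T}a(\tau-G_v)+O\Big(\frac{s+r}L\Big).\tag{10}$$
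Consider the following conditions:

- (i) $a(u+G_v)\ge\eta$ for all $v\in\mathcal A$;
- (ii) $a(\tau-G_v)\ge\eta$ for all indices $v$ of inactive users;
- (iii) $a(u+G_v)+a(\tau-G_{v'})\ge2\eta$ whenever $v\in\mathcal A$ and $v'\ne v$ belongs to the same user.

Each element of $T$ either belongs to an inactive user or replaces its own element of $S$. Under (i)–(iii), expression (10) is therefore at least $(s+r)(\eta-O(1/L))>0$.

By Part 3) of Lemma 1, conditions (i) and (ii) hold together with probability
$$\big(1-(1+o(1))Q(u)\big)^K\big(1-(1+o(1))Q(\tau)\big)^{(\ell-K)M}+o(1)=e^{-\lambda}+o(1).$$
If (i) holds, a pair can violate (iii) only if $G_{v'}>\tau+u/4$, or if both $G_{v'}>\tau-\eta/a$ and $G_v<-u/2$. Given $\mathbf Z$ as in Lemma 1, this has probability $o(Q(\tau))$, because $u\to\infty$. There are fewer than $KM=O((\ell-k)M)$ pairs, and $(\ell-k)MQ(\tau)\le\lambda$. So imposing (iii) loses only $o(1)$. This settles Case 2.

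**Converse.** We use two bounds that hold for every code, every $n$ and every $0<\alpha<1$.

**Lemma 3.** For every integer $j$,
$$\Pr\{\hat{\mathbf W}=\mathbf W,\ K\le j\}\le\mathbb E\big[(1-\lambda/k)^K\,\mathbf 1\{K\le j\}\big].$$
In particular, $1-P_e^*\le(1-\lambda/\ell)^\ell\le e^{-\lambda}$.

*Proof:* See Appendix C. ∎

**Lemma 4.** If $q=\Pr\{\hat{\mathbf W}=\mathbf W,\ K\ge j\}>0$, then there is a real number $\bar K\ge j$ with $|\bar K-k|\le\sqrt k/q$ and
$$\bar K\theta+k\chi\le\bar Kc(\bar K)+3a\sqrt{\bar K/q}+2\ln(1/q).$$

*Proof:* See Appendix D. ∎

Let $j$ be the least integer in $\{0,\dots,\ell\}$ with $c(j)<b-\delta\Delta$, and let $j=\ell+1$ if there is none. Suppose that $q$ in Lemma 4 stays away from zero along a subsequence. Dividing by $\bar K$ gives
$$b\le c(j)+O(a/\sqrt k)=c(j)+o(\Delta),$$
which contradicts the choice of $j$. Hence $q\to0$. Since $K/k\to1$ in probability, Lemma 3 gives
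$$\Pr\{\hat{\mathbf W}=\mathbf W,\ K<j\}\le e^{-\lambda}\Pr\{c(K)\ge b-\delta\Delta\}+o(1).$$
Adding $q$ proves the upper bound in (3). ∎

### C. Proofs of Corollary 1 and Theorem 2

We describe $(M,E)$ by $P$ and $R=(\ln M)/x$, where $x=E/N_0=LP/\mu$. Put
$$\zeta=\frac1{\sqrt{xL}}=\frac1L\sqrt{\frac\mu P},$$
so that $\Delta=\sqrt2\,x\zeta$. The outage event is governed by the identity
$$c(K)-b=x\big[\kappa(PK/k)-\nu/P-R\big].\tag{11}$$
To control $\lambda$, define for $P\ge3\mu$
$$g(P)=1-\frac\nu P-2\sqrt{\frac\mu P}+\frac{\sqrt{\mu P}\,\Lambda(P)+\mu\chi}{LP}.\tag{12}$$
Regard $M$ as a positive real number, and suppose that $R=g(P)+z\zeta$ with $z$ bounded. Substitution gives $u=\sqrt{2L}-(\Lambda(P)+z)/\sqrt{2L}$. Both $u$ and $\tau=a-u$ diverge, and $(\ell-k)M\phi(\tau)=k\phi(u)$. Therefore
$$\lambda=(1+o(1))\frac{k\phi(u)}{u(1-u/a)}=(1+o(1))\,\lambda_\epsilon e^z.\tag{13}$$
By (1), $\lambda$ is nondecreasing in $M$.

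*A sufficient condition.* Let $3\mu\le P=O(1)$ and fix $\delta>0$. We have $|\kappa'|\le1/2$, and $|K-k|\le L\sqrt k$ with probability $1-o(1)$. By Theorem 1, (11) and (13), $P_e^*<\epsilon$ for large $n$ whenever
$$R\le\min\{g(P),\,f(P)-PL/\sqrt k\}-\delta\zeta.\tag{14}$$
In each use below $M\to\infty$, so rounding $M$ down changes $R$ by $o(\zeta)$.

*Necessary conditions.* By Lemma 3, every sequence of $(n,M,E,\epsilon)$ codes has $\lambda\le\lambda_\epsilon$. Then (4) gives $x\ge(1-o(1))(\sqrt L+\sqrt{\ln\ell})^2$, so for large $n$
$$P\ge\max\{3\mu,\ k\ln\ell/n\}.\tag{15}$$
By the upper bound in (3) and Chebyshev's inequality, $c(j)\ge b-\delta\Delta$ for some $j=k+O(\sqrt k)$, with a constant depending only on $\epsilon$. In view of (11), $R\to0$ if $P\to\infty$. If $P=O(1)$, then (11) and (13) give
$$R\le\min\{g(P),\,f(P)+O(P/\sqrt k)\}+o(\zeta).\tag{16}$$

*Corollary 1.* We have $A=xg(P)$, $B=xf(P)$, $x\zeta=\Theta(1)$ and $xPL/\sqrt k\to0$. So (14) and (16) show that the largest $\ln M$ is $\min\{A,B\}+o(1)$.

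*Part 1).* For $3\mu\le P=o(1)$, we have $\Lambda(P)=O(\ln L)$, and hence
$$1-\min\{f(P),g(P)\}=(1+o(1))\max\Big\{\frac P2,\,2\sqrt{\frac\mu P}\Big\}+\frac\nu P.$$
The remainders in (14) and (16) are negligible compared with this maximum. The function $\max\{P/2,2\sqrt{\mu/P}\}+\nu/P$ decreases up to $(16\mu)^{1/3}$ and equals $P/2+\nu/P$ from there on. Its minimum is thus attained at $P_0$.

Choosing $P=P_0$ in (14) proves achievability. Nearly optimal codes therefore have $R\to1$, which forces $P\to0$ by the necessary conditions. Then (16) gives the matching converse.

*Part 2).* Now $\mu=\Theta(1)$, $\nu=O(1)$ and $L\sim\ln n$. Consider $P\in[3\mu,P_{\max}]$ for a large constant $P_{\max}$. On this interval $\zeta=\Theta(1/L)$ and $PL/\sqrt k=o(1/L)$. By (14) and (16), the best rate with such $P$ is $\max_P\min\{f,g\}+o(1/L)$.

The last term of (12) and its derivative are $O(\ln L/L)$. Hence $g$ is increasing for large $n$, and
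$$\sqrt P\,(g-f)=\sqrt P\,(1-\kappa(P))-2\sqrt\mu+O(\ln L/L)$$
has a derivative bounded below by a positive constant. Since $P_1>4\mu$, the functions $f$ and $g$ cross exactly once in the interval, at $P_1+O(\ln L/L)$. The crossing solves
$$P-\ln(1+P)-2\sqrt{\mu P}+\frac{\sqrt{\mu P}\,\Lambda(P)+\mu\chi}L=0,$$
and a Taylor expansion at $P_1$ places it at $P_1'+O((\ln L/L)^2)$.

The function $f$ increases up to $P_2$ and decreases afterwards. It follows that
$$\max_P\min\{f,g\}=f(\max\{P_1',P_2\})+o(1/L).$$
This value stays away from zero, so nearly optimal codes do have bounded $P$.

*Part 3).* Now $\mu\to0$, $\alpha\to0$ and $\nu,P_2=\Theta(1)$. For $P=\Theta(1)$ we have $\zeta=\Theta(1/\sqrt{\ln k\ln\ell})$. The central limit theorem for $K$ gives, for fixed $t$,
$$\Pr\Big\{\kappa(PK/k)-\frac\nu P\ge f(P)+\frac{P\kappa'(P)\,t}{\sqrt k}\Big\}\to1-Q(t).$$
By Theorem 1 and (11), codes with $P=\Theta(1)$ satisfy
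$$R\le f(P)+\frac{P\kappa'(P)\,Q^{-1}(\epsilon)}{\sqrt k}+o\Big(\frac1{\sqrt k}+\zeta\Big).\tag{17}$$
At $P=P_2$, the difference $g-f=1-\kappa(P_2)+o(1)$ stays away from zero. So $\lambda\to0$ at the rate (17), and Theorem 1 shows that (17) is attained there.

By (15) and the necessary conditions, nearly optimal codes then have $P=\Theta(1)$ and $f(P)\ge f(P_2)-o(1)$. This implies $P-P_2\to0$. The claim follows from $f(P_2)=1/(1+P_2)$ and $P_2\kappa'(P_2)=-\nu/P_2$.

*Part 4).* Here (15) gives $P\to\infty$, and so $R\to0$. ∎

## Appendix A: Proof of Lemma 1

1) We may assume that $\rho<\|\mathbf v\|$. The event forces $\mathbf X$ to be nonzero and within the angle $\varphi=\arcsin(\rho/\|\mathbf v\|)$ of $\mathbf v$. This has probability at most $\int_0^\varphi\sin^{n-2}t\,dt\big/\int_0^\pi\sin^{n-2}t\,dt$. The substitution $\sin t=\sin\varphi\sin t'$ bounds this ratio by $\sin^{n-1}\varphi$.

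2) Let $\varepsilon=(\sqrt s+t)/\sqrt n$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times s$ standard Gaussian matrix lie in $[(1-\varepsilon)\sqrt n,(1+\varepsilon)\sqrt n]$ [16, Th. II.13]. Its column norms then lie in the same interval. Normalizing the columns yields the vectors $\mathbf U_v$, so
$$\|\Gamma_S\|\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2-1\le16\varepsilon .$$

3) Independence and symmetry are clear. The conditional density of $G_v$ is $(1+o(1))(2\pi)^{-1/2}(1-t^2/N)_+^{(n-3)/2}$. Since $L=O(\ln n)$, it equals $(1+o(1))\phi(t)$ uniformly in $|t|\le L^3$. The mass beyond $L^3$ is $O(e^{-L^6/4})=o(Q(L^2))$. ∎

## Appendix B: Proof of Lemma 2

For $v\in\mathcal A$, let $I_v=a\sum_{v'\in\mathcal A\setminus\{v\}}\langle\mathbf U_v,\mathbf U_{v'}\rangle$, and write $\sigma=s/K$. We claim that, with probability $1-o(1)$, for all nonempty $S\subseteq\mathcal A$,
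$$|N-n|\le L\sqrt n,\qquad\Big|\sum_{v\in\mathcal A}G_v\Big|+\Big|\sum_{v\in\mathcal A}I_v\Big|\le L\sqrt k,\tag{18}$$
$$\sum_{v\in S}\big(|G_v|+|I_v|\big)\le2sL^{1/4}+kL^{-20},\tag{19}$$
$$a^2\|\Gamma_S\|=O\big(a\sqrt{\sigma\ln(e/\sigma)}\big).\tag{20}$$

The sums in (18) have second moments $K$ and $2a^2K(K-1)/n=O(k)$, so (18) follows from Chebyshev's inequality.

Each $G_v$ is standard Gaussian, and conditioning on $\mathbf U_v$ gives $\mathbb Ee^{tI_v}\le e^{t^2a^2K/(2n)}$. Thus $(|G_v|-L^{1/4})_++(|I_v|-L^{1/4})_+$ has mean $o(L^{-20})$. Markov's inequality for its sum over $\mathcal A$ gives (19).

For (20), use Part 2) of Lemma 1 with $t^2=4s\ln(eK/s)$, which is allowed because $K/n\to0$. The union bound over all $S$ costs at most $2\sum_{s=1}^K(eK/s)^{-s}=o(1)$.

Assume (18)–(20) from now on. Write
$$\|\mathbf Z+\mathbf X_S\|^2=N+sa^2+D_S,\qquad D_S=2a\sum_{v\in S}G_v+a^2\mathbf 1^{\mathsf T}\Gamma_S\mathbf 1 .$$
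If $D_S\ge-\beta s$ with $0\le\beta\le a^2$, then
$$J(S)/s\ge c(s)-\beta/2-O(aL/\sqrt k).\tag{21}$$
Indeed, $\ln(1+t)$ is $1$-Lipschitz for $t\ge0$, and replacing $N$ and $n-1$ by $n$ costs $O(a^2L/\sqrt n)$.

On a bounded interval, $-\kappa'$ lies between two positive constants. Hence there is a constant $\gamma_1\in(0,1/4]$ such that
$$c(s)-c(K)\ge\gamma_1y\,[c(0)-c(K)],\qquad c(0)-c(s)\le\frac\sigma{\gamma_1}[c(0)-c(K)].\tag{22}$$

*Part 1).* If $L^{-10}\le\sigma\le1/2$, then (19) and (20) give $|D_S|=O(saL^{1/4})$. If $\sigma>1/2$, put $S'=\mathcal A\setminus S$ and apply (18)–(20) to the identity
$$D_S=a\sum_{v\in\mathcal A}(2G_v+I_v)-2a\sum_{v\in S'}(G_v+I_v)+a^2\mathbf 1^{\mathsf T}\Gamma_{S'}\mathbf 1 .$$
In both ranges, (21) applies with $\beta=O(y\,aL^{1/4})+o(\Delta)$.

For large $n$, we have $c(0)=b-\chi+au\ge b+a\sqrt L/2$. By (6) and (22),
$$c(s)\ge(1-\gamma_1y)\,c(K)+\gamma_1y\,c(0)\ge b+\tfrac34\delta\Delta+\tfrac12\gamma_1y\,a\sqrt L .$$
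Part 1) follows with $\gamma=\gamma_1/4$.

*Part 2).* For small $S$, (20) gives $a^2\|\Gamma_S\|=O(aL^{-4})=o(\eta\Delta)$. By (8), we can take $\beta/2=au'-(4-o(1))\eta\Delta$ in (21). This $\beta$ lies in $[0,a^2]$ because $a>L^2$.

Since $c(0)-c(K)\le c(0)-\theta=au$, (22) gives
$$c(s)\ge\theta+au(1-L^{-10}/\gamma_1)\ge\theta+au'-o(\eta\Delta).$$
Hence $J(S)/s\ge\theta+(4-o(1))\eta\Delta$. ∎

## Appendix C: Proof of Lemma 3

Call $F$ an *envelope* if it is the maximum of finitely many positive multiples of translates of $\phi_n$. We first show that translates of an envelope are at least as hard to distinguish as Gaussian translates.

**Lemma 5.** Let $F$ be an envelope with $\int F=1$, and let $\mathcal D$ be a Borel set with $\int_{\mathcal D}F=Q(z)$, where $z\in[-\infty,\infty]$. If $\|\mathbf x\|\le a$, then $\int_{\mathcal D}F(\mathbf y-\mathbf x)\,d\mathbf y\le Q(z-a)$.

*Proof:* Since $F>0$, infinite $z$ is trivial. Let $\mathbf x=\|\mathbf x\|\mathbf e$ with $\|\mathbf e\|=1$. Regard $\xi=-\partial_{\mathbf e}\ln F$, defined almost everywhere, as a random variable under the density $F$. It is integrable, because it grows at most linearly.

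A line parallel to $\mathbf e$, with coordinate $t$, splits into finitely many consecutive intervals on which $F=C_m\phi(t-t_m)$. The centers $t_m$ increase from left to right, because they are the slopes of the convex function $\ln F+t^2/2$. Thus $\xi=t-t_m$ jumps only downwards.

Let $\psi$ be smooth and convex, with $\psi'$ and $\psi''$ bounded. Along the line, $\psi'(\xi)F$ vanishes at infinity and jumps only downwards. Between the jumps its derivative is $(\psi''(\xi)-\xi\psi'(\xi))F$. Integrating over all such lines gives
$$\mathbb E[\psi''(\xi)-\xi\psi'(\xi)]\ge0.\tag{23}$$

We now use the usual Ornstein–Uhlenbeck interpolation. With $G$ standard Gaussian and $z'\in\mathbb R$, let
$$\psi_r(t)=\mathbb E\big(e^{-r}t+\sqrt{1-e^{-2r}}\,G-z'\big)_+ .$$
For $r>0$, inequality (23) applies to $\psi_r$, and $\partial_r\psi_r=\psi_r''-t\psi_r'$. So $\mathbb E\psi_r(\xi)$ is nondecreasing in $r$, which gives $\mathbb E(\xi-z')_+\le\mathbb E(G-z')_+$. Every event $\mathcal E$ of probability $Q(z')$ therefore satisfies
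$$\mathbb E[\xi\mathbf 1_{\mathcal E}]\le\mathbb E(G-z')_++z'Q(z')=\phi(z').$$

Finally, let $p(t)=\int_{\mathcal D}F(\mathbf y-t\mathbf e)\,d\mathbf y\in(0,1)$. Then
$$p'(t)=\int_{\mathcal D-t\mathbf e}\xi F\le\phi\big(Q^{-1}(p(t))\big),$$
so $\frac d{dt}Q^{-1}(p(t))\ge-1$. Integrating from $0$ to $\|\mathbf x\|$ proves the claim. ∎

Apply Lemma 5 to the set on which the integrand below is positive. By (1), every envelope $F$ and every $\|\mathbf x\|\le a$ satisfy
$$M\int\Big(\frac\alpha MF(\mathbf y-\mathbf x)-(1-\alpha)F(\mathbf y)\Big)_+d\mathbf y\le\Big(\alpha-\frac\lambda\ell\Big)\int F.\tag{24}$$
Here $\alpha-\lambda/\ell\ge0$, as one sees by letting $t\to\infty$ in (1).

We add the users one at a time. For $j\ge0$, define the envelope
$$F_{m,j}(\mathbf y)=\max\ \Big(\prod_{i\le m}p_W(w_i)\Big)\,\phi_n\Big(\mathbf y-\sum_{i\le m}\mathbf x_i(w_i)\Big),$$
where the maximum is over all $(w_1,\dots,w_m)$ with at most $j$ nonzero entries. Put $F_{m,j}=0$ for $j<0$. The probability in Lemma 3 is at most $\int F_{\ell,j}$. Separating user $m$, and using $F_{m-1,j}\ge F_{m-1,j-1}$, we get
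$$F_{m,j}\le(1-\alpha)F_{m-1,j}+\sum_{w=1}^M\Big(\frac\alpha MF_{m-1,j-1}(\cdot-\mathbf x_m(w))-(1-\alpha)F_{m-1,j-1}\Big)_+ .$$
By (24),
$$\int F_{m,j}\le(1-\alpha)\int F_{m-1,j}+\alpha\Big(1-\frac\lambda k\Big)\int F_{m-1,j-1}.$$
Since $F_{0,j}=\phi_n$ for $j\ge0$, induction yields
$$\int F_{\ell,j}\le\sum_{t=0}^{j}\binom\ell t(1-\alpha)^{\ell-t}\alpha^t\Big(1-\frac\lambda k\Big)^t .$$
This is the first claim of Lemma 3, and $j=\ell$ gives the second. ∎

## Appendix D: Proof of Lemma 4

*A rectangular subcode.* Let $\mathcal G=\{\hat{\mathbf W}=\mathbf W,\ K\ge j\}$. Among the nonempty events $\mathcal R=\{\mathbf W\in\prod_i\mathcal R_i\}$, choose one that maximizes $\Pr(\mathcal G\cap\mathcal R)/\sqrt{\Pr(\mathcal R)}$. The maximum is at least $q$, so
$$\Pr(\mathcal G\mid\mathcal R)\ge q,\qquad\sqrt{\Pr(\mathcal R)}\ge q,\qquad\Pr(\mathcal G\cap\mathcal R)\ge q^2 .$$
Let $\mathbb P^*=\Pr(\cdot\mid\mathcal R)$ and $\tilde{\mathbb P}=\Pr(\cdot\mid\mathcal G\cap\mathcal R)$. Under $\mathbb P^*$, the messages and the noise are still independent.

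Deleting a symbol $w$ from $\mathcal R_i$ cannot increase the maximized ratio. Hence $1-\tilde{\mathbb P}(W_i=w)\le\sqrt{1-\mathbb P^*(W_i=w)}$, which is also true when $\mathcal R_i=\{w\}$. It follows that
$$\mathbb P^*(W_i=w)\le2\,\tilde{\mathbb P}(W_i=w).\tag{25}$$
Set $\bar K=\tilde{\mathbb E}K\ge j$. Since $\tilde{\mathbb P}\le\Pr/q^2$, the Cauchy–Schwarz inequality gives $|\bar K-k|\le\sqrt k/q$.

*An output density.* Write $\mathbf X_i=\mathbf x_i(W_i)$, $\mathbf m_i=\mathbb E^*\mathbf X_i$ and $\mathbf V_i=\mathbf X_i-\mathbf m_i$, and define
$$\mathsf R_i=\mathbb E^*\mathbf X_i\mathbf X_i^{\mathsf T},\qquad\mathsf R=\sum_i\mathsf R_i,\qquad\mathsf D=\sum_i\tilde{\mathbb E}\,\mathbf X_i\mathbf X_i^{\mathsf T},\qquad\mathsf A=(\mathsf I+\mathsf D)^{-1}.$$
Then $\operatorname{tr}\mathsf D\le\bar Ka^2$, and $\mathsf R\preceq2\mathsf D$ by (25). Let $\rho$ be the density of $\mathcal N(\sum_i\mathbf m_i,\mathsf I+\mathsf D)$.

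The prior probability of $\mathbf W$ is $e^{-K\theta-k\chi}$. Because the decoding regions are disjoint,
$$\tilde{\mathbb E}\Big[e^{K\theta+k\chi}\frac{\rho(\mathbf Y)}{\phi_n(\mathbf Z)}\Big]\le\frac1{q^2}\sum_{\mathbf w}\int_{\{\hat{\mathbf W}=\mathbf w\}}\rho\le\frac1{q^2}.$$
Jensen's inequality gives
$$\bar K\theta+k\chi\le\tilde{\mathbb E}\ln\frac{\phi_n(\mathbf Z)}{\rho(\mathbf Y)}+2\ln\frac1q.\tag{26}$$
Using $\mathsf I-\mathsf A=\mathsf A\mathsf D$, we expand
$$2\ln\frac{\phi_n(\mathbf Z)}{\rho(\mathbf Y)}=\ln\det(\mathsf I+\mathsf D)+\Big[\sum_i\mathbf X_i^{\mathsf T}\mathsf A\mathbf X_i-\operatorname{tr}\mathsf A\mathsf D\Big]-\sum_i\mathbf m_i^{\mathsf T}\mathsf A\mathbf m_i+\Xi,\tag{27}$$
where
$$\Xi=\sum_{i\ne i'}\mathbf V_i^{\mathsf T}\mathsf A\mathbf V_{i'}-2\sum_i\mathbf m_i^{\mathsf T}\mathsf A\mathbf V_i+2\sum_i\mathbf V_i^{\mathsf T}\mathsf A\mathbf Z-\big(\mathbf Z^{\mathsf T}\mathsf A\mathsf D\mathbf Z-\operatorname{tr}\mathsf A\mathsf D\big).$$
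The first term of (27) is at most $n\ln(1+\bar Ka^2/n)=2\bar Kc(\bar K)$. The bracket has mean zero under $\tilde{\mathbb P}$, and the third term is nonpositive.

*The remainder.* Under $\mathbb P^*$, the four terms of $\Xi$ are centered and uncorrelated. Both $\mathbf m_i\mathbf m_i^{\mathsf T}$ and the covariance of $\mathbf V_i$ are at most $\mathsf R_i$. Hence
$$\mathbb E^*\Xi^2\le4\operatorname{tr}(\mathsf A\mathsf R)^2+4\operatorname{tr}(\mathsf A^2\mathsf R)+2\operatorname{tr}(\mathsf A\mathsf D)^2\le26\operatorname{tr}\mathsf D,$$
where we used $\mathsf R\preceq2\mathsf D$ and $\operatorname{tr}(\mathsf A\mathsf D)^2\le\operatorname{tr}\mathsf D$. Since $\tilde{\mathbb P}\le\mathbb P^*/q$, we obtain
$$\tilde{\mathbb E}\,\Xi\le\sqrt{26\bar Ka^2/q}\le6a\sqrt{\bar K/q}.$$
Substituting these bounds into (26) proves the lemma. ∎
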